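# Adaptive Submodularity with Dependent Query Sets: Tight Bounds for the Greedy Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy policy for adaptive submodular optimization keeps its $1-1/e$ guarantee when the available queries are drawn i.i.d. at each step. We drop the requirements that the draws be independent and identically distributed. We also strengthen the benchmark to a clairvoyant policy, which sees all draws in advance and may use them in any order. Suppose $N$ experts come and go according to a Markov chain with mixing time $t_{\rm mix}$, and each is present for an expected fraction at least $p$ of the $k$ steps. For utilities that are adaptive submodular in the queries, we prove the ratio $1-1/e-8Nt_{\rm mix}/(pk)$. The last term is optimal for the greedy policy up to a constant factor, and no online policy can improve the term $1-1/e$. If the experts act independently of one another, the dependence on $N$ disappears. The results apply to active multi-label learning with the Gibbs error criterion.

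## 1. Introduction

Many information gathering tasks require choosing queries one at a time, each in the light of earlier answers. When the utility is adaptive monotonic and adaptive submodular, the greedy choice is near-optimal (Golovin and Krause, 2011). Fern et al. (2017) studied the case where only a random subset of the queries is on offer at each step. Their main theorem states that $l$ steps of an $\alpha$-approximate greedy policy obtain a fraction $1-e^{-l/(\alpha k)}$ of the value of the best online policy with $k$ steps.

That analysis needs the offered subsets to be i.i.d. The assumption is a poor fit for crowd sourcing, the motivating application, because a worker who is logged in now will probably still be logged in at the next step. Dependence creates a real difficulty: a greedy choice can use up the value of exactly those queries that are about to be offered.

Our main result bounds the cost of dependence. For any availability process that is independent of the answers, the same greedy policy has ratio at least
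$$1-\Big(1+\frac{T}{\alpha k}\Big)e^{-l/(\alpha k+T)} \tag{1}$$
against the clairvoyant benchmark. The *lag* $T$ does not depend on the utility or the prior, and we bound it as follows.

- For i.i.d. availability, $T=0$. This gives the bound of Fern et al. against a stronger benchmark.
- For a stationary Markov chain over $N$ experts, $T\le 4Nt_{\rm mix}/p$, although the chain may have $2^N$ or more states. The resulting loss is tight jointly in $N$, $t_{\rm mix}$, $p$ and $k$.
- For mutually independent experts, $T$ has a bound that does not involve $N$.

The loss also tends to zero with $k$ for every stationary ergodic process, uniformly over utilities.

Formula (1) assumes that whole queries have diminishing returns. This holds for single-item queries and for the active learning objective. Lemma 15 of Fern et al. asserts that it always holds, but that lemma and their Theorem 18 fail for general multi-item queries (Appendix A). We therefore carry a factor $\rho$ that equals 1 whenever the conclusion of their lemma is true.

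The proof treats the remaining gains of the benchmark as a demand for each expert's time. This demand only shrinks, and it lies in a polymatroid whose vertices are priority lists. We pay for dependence once per expert who drops out of a list, rather than once per step.

Apart from Fern et al., the closest work concerns online submodular welfare. Kapralov et al. (2013) prove the ratio $1-1/e$ against the offline optimum for i.i.d. arrivals. Udwani (2024) extends this to independent stochastic outcomes, and we borrow his benchmark. Our i.i.d. case is a modest extension of these results to correlated outcomes. For uniformly random order, Buchbinder et al. (2020) prove $0.5096$. For arbitrary order the greedy ratio is $1/2$ (Fisher et al., 1978; see Tang, 2021, for the adaptive case). Balseiro et al. (2023) treat ergodic and periodic arrivals in allocation problems whose rewards add up over time. We know of no earlier guarantee above $1/2$ for general submodular utilities under Markov availability.

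## 2. Adaptive Submodular Optimization with Dependent Query Sets

After reviewing the standard framework, we bound the greedy ratio in terms of the lag, and then bound the lag in terms of the memory of the availability process.

### 2.1. Adaptive Submodularity

Let $E$ be a finite set of items and $O$ a finite set of states. A *realization* $\phi:E\to O$ is drawn from a known prior, and the utility is $f:2^E\times O^E\to\mathbb R_{\ge0}$. A *partial realization* $\psi$ assigns states to a set $\mathrm{dom}(\psi)$ of items. We consider only those of positive probability, and write $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. A *query* is a set of items whose states are revealed together, and $Q$ is the family of permitted queries.

**Definition 1** (Golovin and Krause, 2011) *For $q\subseteq E$ let*
$$\Delta(q|\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup q,\phi)-f(\mathrm{dom}(\psi),\phi)\mid \phi\supseteq\psi\big].$$
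*The function $f$ is* adaptive monotonic *if $\Delta(\{x\}|\psi)\ge0$ for all items $x$ and all $\psi$. It is* adaptive submodular *if $\Delta(\{x\}|\psi')\le\Delta(\{x\}|\psi)$ whenever $\psi\subseteq\psi'$.*

We assume both properties throughout and use the following standard fact. Suppose a procedure picks queries using past answers and randomness that is independent of $\phi$. Given its history, with observations $\psi$, the law of $\phi$ is the posterior given $\psi$. The expected gain of its next query $q$ is therefore $\mathbb E\,\Delta(q|\psi)$. This is nonnegative, as one sees by revealing the items of $q$ one at a time.

**Definition 2** *Let $\rho\ge1$ be the least number such that $\Delta(q|\psi')\le\rho\,\Delta(q|\psi)$ for all $q\in Q$ and $\psi\subseteq\psi'$.*

Thus $\rho=1$ means that $f$ is adaptive submodular in the queries. For related conditions see Fujii and Kashima (2016) and Fujii (2020). The next lemma, proved in Appendix A, shows that $\rho$ is always finite.

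**Lemma 3** *If every query has at most $s$ items, then $\rho\le s$. In particular, $\rho=1$ for single-item queries.*

Our examples are verified with a simple criterion.

**Lemma 4** *Suppose each $f(\cdot,\phi)$ is monotone and submodular, and the gain from adding an item to $\mathrm{dom}(\psi)$ is the same for all $\phi\supseteq\psi$ in the support of the prior. Then $f$ is adaptive monotonic and adaptive submodular.*

**Proof** Given $\psi\subseteq\psi'$, evaluate both marginal benefits at a single $\phi\supseteq\psi'$. ■

### 2.2. Extension to Dependent Availability

There are $N$ experts, and expert $i$ can answer a nonempty family $Q_i\subseteq Q$. At step $t$ a random set $X_t$ of experts is present, and the available queries are $C_t=\bigcup_{i\in X_t}Q_i$. Giving each query its own expert yields arbitrary sets $C_t$, so this loses no generality. Let $\mathcal F_t$ denote the history $X_1,\dots,X_t$.

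**Assumption 1** The sequence $X=(X_1,X_2,\dots)$ is independent of $\phi$. Its law is otherwise arbitrary.

**Definition 5** *An* online policy *$\pi$ picks $q_t\in C_t$ using $\mathcal F_t$, its observations $\psi_{t-1}$, and private randomness. If $C_t$ is empty, then $q_t=\emptyset$. Its expected utility after $l$ steps is $V(\pi,l)$. It is* $\alpha$-approximate greedy, *for $\alpha\ge1$, if $\alpha\Delta(q_t|\psi_{t-1})\ge\Delta(q|\psi_{t-1})$ for all $q\in C_t$. When $\alpha=1$ we call it* greedy.

**Definition 6** *A* clairvoyant policy *sees $X_1,\dots,X_k$ and then makes $k$ moves. In a move it either passes, or picks an unused index $t\le k$, an expert $i\in X_t$ and a query in $Q_i$, and observes the answer. The largest expected utility of such a policy is $\mathrm{OPT}_k$.*

Every online policy $\pi^*$ satisfies $V(\pi^*,k)\le\mathrm{OPT}_k$.

Fix positive integers $k$ and $l$. For a set $A$ of experts and $z\in\mathbb R^N_{\ge0}$, write $z(A)=\sum_{i\in A}z(i)$ and $|z|=\sum_i z(i)$. Define
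$$p(A)=\frac1k\sum_{t=1}^k\Pr(X_t\cap A\ne\emptyset),\qquad \mathcal P=\{z\ge0:\ z(A)\le p(A)\text{ for all }A\}.$$
The polytope $\mathcal P$ describes the rates at which the experts can be used. It is familiar from server allocation with random connectivity (Tassiulas and Ephremides, 1993).

**Definition 7** *A* demand process *is a sequence $z_1\ge z_2\ge\dots\ge z_l$ of vectors in $\mathcal P$, ordered coordinatewise, in which $z_u$ is determined by $\mathcal F_{u-1}$. For $T,U\ge0$, we say that $X$ has* lag $(T,U)$ *if every demand process and every $t\le l$ satisfy*
$$\mathbb E\sum_{u=t}^l\big(|z_u|-\mathbf 1[z_u(X_u)>0]\big)\le T\,\mathbb E|z_t|+U|z_1|. \tag{2}$$

Informally, the steps at which some expert in demand is present fall behind the demand by at most $T$ steps' worth. The parameter $U$ is needed only for general ergodic processes.

**Lemma 8** *Let $X$ have lag $(T,U)$, let $\pi$ be $\alpha$-approximate greedy, and put $r_t=\mathrm{OPT}_k-V(\pi,t)$. There are numbers $W_1,\dots,W_l$ such that, for every $t\le l$,*
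$$kW_t\ge r_{t-1},\qquad kW_1\le\rho\, r_0, \tag{3}$$
$$\alpha\rho\,(r_{t-1}-r_l)\ge\sum_{u=t}^lW_u-TW_t-UW_1. \tag{4}$$

**Proof** Let $\omega$ consist of $\phi$ and the private randomness of $\pi$. Draw a copy $X^*$ of $X$ independently of $(\omega,X)$. Run an optimal deterministic clairvoyant policy on $X^*$, with the same $\phi$. Its $j$th move uses expert $i_j$ and query $q_j^*$, and leaves it with observations $\psi_j^*$. A pass has no expert and has $q_j^*=\emptyset$. Define
$$v_{t,j}=\max\{\Delta(q_j^*|\psi'):\ \psi'\supseteq\psi_{t-1}\cup\psi^*_{j-1}\},\qquad W_t=\frac1k\sum_{j=1}^k\mathbb E\,v_{t,j}.$$
On every sample path, $v_{t,j}$ is nonnegative and nonincreasing in $t$.

Consider the union of the items selected by the clairvoyant policy and by the first $t-1$ steps of $\pi$. Executing the clairvoyant policy first shows that this union has expected utility at least $\mathrm{OPT}_k$. Executing $\pi$ first shows that the same expected utility equals
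$$V(\pi,t-1)+\sum_j\mathbb E\,\Delta(q_j^*|\psi_{t-1}\cup\psi_{j-1}^*)\le V(\pi,t-1)+kW_t.$$
Also, $\psi_0$ is empty, so $kW_1\le\rho\sum_j\mathbb E\,\Delta(q_j^*|\psi^*_{j-1})=\rho r_0$. This proves (3).

For $\lambda>0$ define
$$z_t^\lambda(i)=\frac1k\sum_{j=1}^k\Pr\big(i_j=i,\ v_{t,j}>\lambda\ \big|\ \omega,X\big),$$
where the probability is over $X^*$. For fixed $\omega$ and $\lambda$ this is a demand process:

- It depends on $X$ only through $\psi_{t-1}$, which is determined by $\mathcal F_{t-1}$.
- It is nonincreasing in $t$, because $v_{t,j}$ is.
- The number of moves that use an expert in $A$ is at most the number of indices $u\le k$ with $X_u^*\cap A\neq\emptyset$. Hence $z_t^\lambda(A)\le p(A)$.

Suppose $z_u^\lambda(X_u)>0$. Then $\Delta(q|\psi')>\lambda$ for some $q\in C_u$ and some $\psi'\supseteq\psi_{u-1}$. Definitions 2 and 5 give $\alpha\rho\,\Delta(q_u|\psi_{u-1})>\lambda$. Consequently
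$$\mathbb E\int_0^\infty\mathbf 1[z_u^\lambda(X_u)>0]\,d\lambda\le\alpha\rho\,(r_{u-1}-r_u),\qquad \mathbb E\int_0^\infty|z_u^\lambda|\,d\lambda=W_u.$$
By Assumption 1, conditioning on $\omega$ does not change the law of $X$, so (2) applies to $z^\lambda$. Integrating (2) over $\lambda$ and averaging over $\omega$ gives (4). ■

The usual greedy analysis has an inequality for each step. Lemma 8 gives one only for each suffix of the run. This suffices because the usual analysis weights later steps more heavily.

**Theorem 9** *If $X$ has lag $(T,U)$, then every $\alpha$-approximate greedy policy satisfies*
$$V(\pi,l)\ge\left(1-\Big(1+\frac T{\alpha k}\Big)\Big(1-\frac1{\alpha\rho k+T}\Big)^l-\frac U{\alpha k}\right)\mathrm{OPT}_k.$$

**Proof** Put $c=\alpha\rho$ and $\gamma=1-1/(ck+T)$. Sum the inequalities (4) with weights $(1-\gamma)\gamma^{l-t}$, and add $\gamma^l$ times the inequality for $t=1$. The total weight on indices $t\le u$ is $\gamma^{l-u}$. We obtain
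$$
\begin{aligned}
c\gamma^lr_0+c(1-\gamma)\sum_{t=1}^l\gamma^{l-t}r_{t-1}-cr_l
&\ge\big(1-T(1-\gamma)\big)\sum_{t=1}^l\gamma^{l-t}W_t-(T\gamma^l+U)W_1\\
&\ge c(1-\gamma)\sum_{t=1}^l\gamma^{l-t}r_{t-1}-(T\gamma^l+U)\frac{\rho r_0}k.
\end{aligned}
$$
The second line uses $1-T(1-\gamma)=ck(1-\gamma)$ and (3). The sums cancel, leaving
$$r_l\le\Big(\gamma^l+\frac{T\gamma^l+U}{\alpha k}\Big)r_0.$$
Finally, $r_0\le\mathrm{OPT}_k$ because $f\ge0$. ■

### 2.3. Bounding the Lag

Write $\delta_u(A)=p(A)-\mathbf 1[X_u\cap A\ne\emptyset]$. The next quantity measures how much the past can change the expected number of future visits by a *fixed* set of experts.

**Definition 10** *For $0\le t\le l$ let $b_t(A)=\mathbb E[\sum_{u=t+1}^l\delta_u(A)\mid\mathcal F_t]$. The* memory *$D$ of $X$ is the maximum of $|b_t(A)|$ over all $t$, $A$ and histories of positive probability.*

An i.i.d. process has $D=0$. We pass from fixed sets to shrinking sets by a telescoping argument, which is a finite-horizon form of the Poisson equation method for Markov chains.

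**Lemma 11** *Let $A_t\supseteq\dots\supseteq A_l$, with $A_u$ determined by $\mathcal F_{u-1}$. Then*
$$\mathbb E\Big[\sum_{u=t}^l\delta_u(A_u)\ \Big|\ \mathcal F_{t-1}\Big]\le2D|A_t|.$$

**Proof** Given $\mathcal F_{u-1}$, the variables $\delta_u(A_u)$ and $b_{u-1}(A_u)-b_u(A_u)$ have the same expectation. It therefore suffices to bound the sum of the latter on each path. Over a maximal interval on which $A_u$ is constant, this sum telescopes to at most $2D$. It is zero if the set is empty. There are at most $|A_t|$ intervals with a nonempty set. ■

We pass from sets to demands by polymatroid theory. For a list $\mu=(i_1,\dots,i_m)$ of distinct experts, possibly empty, define
$$y^\mu(i_r)=p(\{i_1,\dots,i_r\})-p(\{i_1,\dots,i_{r-1}\}),$$
with $y^\mu=0$ off the list. These are the usage rates of the rule that picks the first expert on the list who is present. Such rules also underlie the permutation policies of Fern et al. Since $p$ is monotone and submodular with $p(\emptyset)=0$, the following theorem applies.

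**Theorem 12** (Edmonds, 1970) *The polytope $\mathcal P$ is the convex hull of the vectors $y^\mu$.*

Experts with $p(\{i\})=0$ can be deleted from a list without changing $y^\mu$, and we omit them from all lists. Let $p_{\min}$ be the smallest positive value of $p(\{i\})$.

**Lemma 13**

*(a) $X$ has lag $(2DN/p_{\min},\,0)$.*

*(b) Suppose $p(A)\ge1-(1-p_0)^{|A|}$ for all $A$, where $0<p_0\le1$. Then for every $\varepsilon\in(0,1/2]$, $X$ has lag $\big(2D(2+\ln\frac1\varepsilon)/p_0+2\varepsilon l,\ 0\big)$.*

*(c) $X$ has lag $(0,\,N\,\mathbb E Z_l/p_{\min})$, where $Z_l=\max_A\max_{1\le t\le t'\le l}|\sum_{u=t}^{t'}\delta_u(A)|$.*

**Proof** Condition on $\mathcal F_{t-1}$ and write $z_t=\sum_\mu\theta_\mu y^\mu$ as a convex combination. For each $\mu$ choose a prefix, let $H_\mu$ be its set of experts, and let $\kappa_\mu$ be the mass of $y^\mu$ outside $H_\mu$. Since $y^\mu(H_\mu)=p(H_\mu)$,
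$$\sum_\mu\theta_\mu\,p(H_\mu)\le|z_t|. \tag{5}$$
Let $A_u$ be the support of $z_u$. For $u\ge t$ we have
$$|z_u|\le z_t(A_u)\le\sum_\mu\theta_\mu\big(p(A_u\cap H_\mu)+\kappa_\mu\big).$$
If $X_u$ meets $A_u\cap H_\mu$, then $z_u(X_u)>0$. Therefore
$$|z_u|-\mathbf 1[z_u(X_u)>0]\le\sum_\mu\theta_\mu\big(\delta_u(A_u\cap H_\mu)+\kappa_\mu\big). \tag{6}$$
By Lemma 11, the sum of (6) over $u=t,\dots,l$ has conditional expectation at most
$$\sum_\mu\theta_\mu\big(2D|H_\mu|+l\kappa_\mu\big). \tag{7}$$

For (a), take the whole list as the prefix. Then $\kappa_\mu=0$ and $|H_\mu|\le Np(H_\mu)/p_{\min}$. Substitute in (7) and use (5).

For (b), cut each list after $\lceil\ln(1/\varepsilon)/p_0\rceil$ experts. For a prefix of size $h\ge1$, the inequality $x/(1-e^{-x})\le1+x$ gives
$$\frac h{p(H_\mu)}\le\frac h{1-e^{-p_0h}}\le h+\frac1{p_0}\le\frac{2+\ln(1/\varepsilon)}{p_0}.$$
If the list was shortened, then $p(H_\mu)\ge1-\varepsilon$, so $\kappa_\mu\le\varepsilon\le2\varepsilon p(H_\mu)$. Otherwise $\kappa_\mu=0$. Again substitute in (7) and use (5).

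For (c), decompose $z_1$ instead of $z_t$, with whole lists. Inequality (6) then holds for every $u$. The set $A_u\cap H_\mu$ takes at most $|H_\mu|$ nonempty values, each on an interval. On every path, the sum of (6) over $u\ge t$ is thus at most $\sum_\mu\theta_\mu|H_\mu|Z_l\le NZ_l|z_1|/p_{\min}$. ■

### 2.4. The Approximation Bound

Theorem 9 and parts (a) and (b) of Lemma 13 together prove our main theorem.

**Theorem 14** *Let $f$ be adaptive monotonic and adaptive submodular, and let $X$ satisfy Assumption 1 and have memory $D$. Every $\alpha$-approximate greedy policy $\pi$ satisfies*
$$V(\pi,l)\ge\left(1-\Big(1+\frac T{\alpha k}\Big)e^{-l/(\alpha\rho k+T)}\right)\mathrm{OPT}_k,\qquad T=\frac{2DN}{p_{\min}}.$$
*If $p(A)\ge1-(1-p_0)^{|A|}$ for all $A$, the bound also holds with $T=2D(2+\ln\frac1\varepsilon)/p_0+2\varepsilon l$, for every $\varepsilon\in(0,1/2]$. In both cases $D$ may be replaced by any upper bound on the memory.*

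Setting $D=0$ and $\rho=1$ gives Theorem 14 of Fern et al., and their Theorem 18 whenever the conclusion of their Lemma 15 holds. The greedy policy needs no knowledge of $k$ or of the law of $X$.

For a Markov chain, let $t_{\rm mix}$ be the least positive time at which its law is within total variation distance $1/4$ of stationarity, from every starting state.

**Corollary 15** *Let $\alpha=\rho=1$ and $l=k$.*

*(a) If $X_t$ is a function of the state of a finite irreducible aperiodic Markov chain, with any initial law, then*
$$V(\pi,k)\ge\Big(1-\frac1e-\frac{8Nt_{\rm mix}}{p_{\min}k}\Big)\mathrm{OPT}_k.$$

*(b) Suppose the experts follow independent stationary two-state chains, each with presence probability at least $p_0$ and second eigenvalue at most $e^{-1/\tau}$ in absolute value. If $\xi=\tau\ln(e/p_0)/(p_0k)\le1/2$, then for any number of experts*
$$V(\pi,k)\ge\Big(1-\frac1e-2\xi\big(3+\ln\tfrac1\xi\big)\Big)\mathrm{OPT}_k.$$

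*(c) If $X$ is stationary and ergodic, then $V(\pi,k)\ge(1-1/e-o(1))\mathrm{OPT}_k$ as $k\to\infty$. The error term depends only on $k$ and the law of $X$.*

**Proof** The function $x\mapsto(1+x)e^{-1/(1+x)}$ has derivative at most 1 on $x\ge0$. The ratio in Theorem 14 is therefore at least $1-1/e-T/k$.

(a) After $j$ steps the distance to stationarity is at most $2^{-\lfloor j/t_{\rm mix}\rfloor}$ (Levin and Peres, 2017, Section 4.5). These bounds sum to $2t_{\rm mix}$ over $j\ge0$. Let $\bar p(A)$ be the stationary probability that $X_t$ meets $A$. Then, for all $t\ge0$,
$$\sum_{u>t}\big|\Pr(X_u\cap A\ne\emptyset\mid\mathcal F_t)-\bar p(A)\big|\le2t_{\rm mix}.$$
In particular $|p(A)-\bar p(A)|\le2t_{\rm mix}/k$. Hence $D\le2t_{\rm mix}(1+l/k)=4t_{\rm mix}$.

(b) Let $\mathbf p$ be the vector of stationary presence probabilities. Given $\mathcal F_t$, the experts are independent at time $t+j$. Their presence probabilities $\mathbf p'$ satisfy $|\mathbf p'_i-\mathbf p_i|\le e^{-j/\tau}\le d_j\mathbf p_i$, where $d_j=e^{-j/\tau}/p_0$.

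The function $F(\mathbf x)=1-\prod_{i\in A}(1-\mathbf x_i)$ on the unit cube is monotone, is concave along rays from the origin, and vanishes at the origin. For $d_j\le1$ it follows that
$$F(\mathbf p')\ge(1-d_j)F(\mathbf p),\qquad F(\mathbf p)\ge F(\mathbf p')/(1+d_j).$$
Thus $D\le\sum_{j\ge1}\min(1,d_j)\le\tau\ln(e/p_0)$. Apply the second part of Theorem 14 with $\varepsilon=\xi$.

(c) Here $p$ does not depend on $k$. The ergodic theorem gives $\sum_{u\le t}\delta_u(A)=o(t)$ almost surely, for each of the finitely many sets $A$. Hence $Z_k/k\to0$ almost surely. Since $Z_k\le k$, also $\mathbb E Z_k=o(k)$. Apply Lemma 13(c) and Theorem 9. ■

For a chain started in stationarity, the proof of (a) gives $D\le2t_{\rm mix}$. We may then take $T=4Nt_{\rm mix}/p_{\min}$ for all $k$ and $l$. If $T\le k$ and $\alpha=\rho=1$, Theorem 14 gives the full ratio $1-1/e$ once $l\ge k+3T$. Dependence thus costs an additive number of queries that does not grow with the budget.

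## 3. Application: Active Multi-Label Learning with Returning Experts

In multi-label learning an item is an example-label pair. A query asks an expert for the labels of one example that lie within that expert's competence. Take the utility to be the prior mass eliminated by the answers:
$$f(S,\phi)=1-\Pr(\phi'\text{ agrees with }\phi\text{ on }S),$$
where $\phi'$ is a fresh draw from the prior.

The calculation of Golovin and Krause (2011) for this utility applies to whole queries. Let $m_o$ be the prior probability of seeing $\psi$ together with the joint answer $o$ to $q$, and let $m=\sum_om_o$. Then
$$\Delta(q|\psi)=m-\frac1m\sum_om_o^2=m\Big(1-\sum_o\Pr(o\mid\psi)^2\Big)\ge0.$$
The derivative in $m_o$ is
$$1-\frac{2m_o}m+\sum_{o'}\frac{m_{o'}^2}{m^2}\ge\Big(1-\frac{m_o}m\Big)^2\ge0.$$
Extending $\psi$ can only decrease each $m_o$. So $f$ is adaptive submodular, and $\rho=1$ for every family $Q$.

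The factor multiplying $m$ is the Gibbs error of the query (Cuong et al., 2013). Choosing the available example-expert pair of largest Gibbs error, under the exact posterior, is therefore greedy, and Corollary 15 applies. Its bounds do not depend on the numbers of examples or labels. Part (b) covers a crowd of any size whose members log in and out independently.

## 4. Tightness of the Bounds

### 4.1. The Loss from Dependence

The loss in Corollary 15(a) has the correct order, even against an online benchmark.

**Theorem 16** *Fix integers $\tau\ge1$ and $J\ge120$, and a real $\eta\in(0,1/4]$. There is a sequence of instances with single-item queries, a single realization, and Markov availability with $t_{\rm mix}\le3\tau$, along which $p_{\min}$ converges to a number in $[\eta/4,\eta/3]$ and $N\tau/(p_{\min}k)\to4/J$. In all but finitely many of them, some greedy policy $\pi$ and some online policy $\pi'$ satisfy*
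$$V(\pi,k)\le\Big(1-\frac1e-\frac1{80J}\Big)V(\pi',k).$$

The loss on these instances is at least $(1/960-o(1))\,Nt_{\rm mix}/(p_{\min}k)$.

**Proof** The sequence is indexed by an integer $B\to\infty$. Put $n=4B$, $M=JB$ and $K=3\tau M$.

*Availability.* The experts are $0,1,\dots,n$. Time consists of idle steps, when nobody is present, and *sessions* of $3\tau$ steps. At the start, and after each idle step or completed session, a session begins with probability $\beta=\eta/(3\tau)$. Otherwise the next step is idle. Each session has a *host*, drawn independently and uniformly from $\{1,\dots,n\}$. In its first $\tau$ steps everyone except the host is present. In its last $2\tau$ steps only the host is present.

This is a Markov chain whose state is either idle, or a host together with a position in the session. From any state, it is idle $3\tau$ steps later with probability at least $(1-\beta)^{3\tau}\ge3/4$. The stationary law then also gives the idle state mass at least $3/4$, so $t_{\rm mix}\le3\tau$.

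The long-run fraction of steps within sessions is $\nu=\eta/(\eta+1-\beta)\in[4\eta/5,\eta]$. Set $k=\lceil K/\nu\rceil$, and let $L$ count the session steps among the first $k$ steps. The law of large numbers gives $\mathbb E|L/K-1|\to0$ and $p_{\min}\to\nu/3$. Hence $N\tau/(p_{\min}k)\to4/J$.

*Utility.* Let $a=J+2/3$, $b=J-1/3$ and $R_j=(b/a)^j$. Define weights
$$w_j=R_{j-1}-R_j=R_{j-1}/a=R_j/b\quad(1\le j\le J),\qquad w_{J+1}=R_J,$$
which sum to 1. There are $k$ copies of each of the following kinds of item:

- a *regular item* of expert $i$, for $0\le i\le n$, offered by that expert;
- a *large decoy* $(j,i)$, for $1\le j\le J$ and $1\le i\le n$, offered by expert 0;
- a *small decoy* $j$, for $1\le j\le J$, offered by experts $1,\dots,n$.

Let $g_i$, $d_{j,i}$ and $s_j$ count the items of these three kinds in a set $S$, with $d_{J+1,i}=s_{J+1}=0$. Put
$$h_j(S)=\min\Big\{K,\ g_0+b\,s_j+\sum_{i=1}^n\min\{\tau a,\ g_i+a\,d_{j,i}\}\Big\},\qquad f(S)=\frac1K\sum_{j=1}^{J+1}w_jh_j(S).$$
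Nonnegative sums and truncation at a constant preserve monotone submodularity, so $f$ is monotone and submodular. No item gains more than $1/K$.

*A greedy policy.* Divide the first $M$ sessions into $J$ phases of $B$ sessions. At the start of a session the policy identifies the host, who is the absent expert. Its *target* is the host, unless the host was already a target in this phase. In that case the target is any expert in $\{1,\dots,n\}$ not yet targeted in this phase. In a session of phase $j$ with target $i$, the policy takes $\tau$ large decoys $(j,i)$ and then $2\tau$ small decoys $j$.

Each session raises $h_j$ by $\tau a+2\tau b=3\tau J$. So $h_j$ reaches $K$ exactly at the end of phase $j$. The chosen large decoys gain $R_{j-1}/K$ each, and the small ones gain $R_j/K$ each.

These choices are greedy. In phase $j$ the functions $h_1,\dots,h_{j-1}$ are saturated, so no item gains more than $R_{j-1}/K$. In the last $2\tau$ steps of a session, the host's term in $h_j$ is also saturated. The host's regular items then gain at most $\sum_{j'>j}w_{j'}/K=R_j/K$, and no small decoy gains more than $R_j/K$.

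After $M$ sessions the value is $1-R_J$. Let the policy continue greedily in any way. Then
$$V(\pi,k)\le1-R_J+\mathbb E|L/K-1|.$$
We have $\ln(a/b)\le(a-b)/\sqrt{ab}$ and $ab\ge(J+1/10)^2$, so $\ln(1/R_J)\le1-1/(10J+1)$. Thus $R_J\ge1/e+1/(40J)$, and
$$V(\pi,k)\le1-\frac1e-\frac1{40J}+o(1). \tag{8}$$

*A better policy.* Let $\pi'$ take new regular items of expert 0 in the first $\tau$ steps of each session, and new regular items of the host in the other steps. Call one of the first $M$ sessions *crowded* if its host hosts more than $a/2$ of them. After these sessions, every $h_j$ is at least $K$ minus $2\tau$ times the number of crowded sessions.

For a given session, let $Y$ count the other sessions among the first $M$ with the same host. Then $\mathbb E\,2^Y\le(1+1/n)^M\le e^{J/4}$. By Markov's inequality, the session is crowded with probability at most
$$\Pr(Y\ge J/2-1)\le2e^{J/4}2^{-J/2}\le2e^{-0.09J}\le\frac1{80J},$$
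where the last step uses $J\ge120$. Stopping at step $k$ loses at most $\mathbb E|L/K-1|$, so
$$V(\pi',k)\ge1-\frac1{80J}-o(1). \tag{9}$$
For $c=1-1/e$ and $y=1/(80J)$ we have $(c-2y)/(1-y)<c-y$. The theorem follows from (8) and (9). ■

### 4.2. The Leading Term

Against the clairvoyant benchmark, the constant $1-1/e$ is optimal for all online policies. No complexity assumption is needed.

**Theorem 17** *For every $\zeta>0$ there is an instance with two experts, i.i.d. availability and single-item queries in which every online policy has $V(\pi,k)\le(1-1/e+\zeta)\mathrm{OPT}_k$.*

**Proof** Fix $\varepsilon\in(0,1/2)$ and let $k\to\infty$. At each step expert 1 alone is present with probability $\varepsilon$. Otherwise expert 2 alone is present. Let $\theta$ be uniform in $\mathbb Z_n$, where $n=k^2$.

Expert 1 offers $m=\lceil(1-\varepsilon)\varepsilon k\rceil$ *keys*, whose states are uniform in $\mathbb Z_n$ subject to summing to $\theta$. Expert 2 offers $n$ columns of $k$ items, indexed by $\mathbb Z_n$. A column item has state 1 if its column is $\theta$, and state 0 otherwise. If $S$ has $g$ items in column $\theta$ and $h$ items in other columns, let
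$$f(S,\phi)=1-(1-1/k)^h(1-g/k).$$
A key gains nothing. A new item in column $\theta$ gains $(1-1/k)^h/k$, and a new item in another column gains $1-g/k$ times as much. These gains are nonnegative and do not increase with $S$. The observations determine $g$ and $h$. If $g=0$ the two gains coincide, and if $g>0$ then $\theta$ is known. So Lemma 4 applies.

With probability tending to 1, expert 1 is present at least $m$ times in $k$ steps. The clairvoyant policy then reads all the keys first, and spends the steps of expert 2 on column $\theta$. Thus $\mathrm{OPT}_k\ge1-\varepsilon-o(1)$.

With probability tending to 1, expert 1 is present fewer than $m$ times in the first $t_0=\lfloor(1-2\varepsilon)k\rfloor$ steps. Fix such a sequence. Run an online policy for $t_0$ steps with every column item answered by 0, stopping it if its history becomes impossible. Each new key it reads is uniform given $\theta$ and the earlier keys. The columns it visits are therefore independent of $\theta$, and they include $\theta$ with probability at most $k/n=1/k$.

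When they do not include $\theta$, the true run is identical and has value at most $1-(1-1/k)^k$ at time $t_0$. Each later step adds at most $1/k$. Hence $V(\pi,k)\le1-1/e+2\varepsilon+o(1)$, uniformly over policies. Take $\varepsilon$ small and then $k$ large. ■

## 5. Conclusions

The greedy policy remains near-optimal when the availability of queries is dependent over time, even against a clairvoyant benchmark. For Markov availability its worst-case loss below $1-1/e$ is of order $Nt_{\rm mix}/(p_{\min}k)$ when this quantity is small. For independent experts the size of the crowd does not matter. Two questions remain open. Theorem 16 concerns greedy policies, and another efficient policy might lose less. We also do not know whether the logarithmic factors in Corollary 15(b) are needed.

## Appendix A. Proof of Lemma 3 and the Role of $\rho$

**Proof** Let $q=\{x_1,\dots,x_m\}$ with $m\le s$, and let $\psi\subseteq\psi'$. Write $\phi_{<j}$ for the restriction of $\phi$ to $x_1,\dots,x_{j-1}$. Then
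$$\Delta(q|\psi')=\sum_{j=1}^m\mathbb E\big[\Delta(\{x_j\}\mid\psi'\cup\phi_{<j})\ \big|\ \phi\supseteq\psi'\big]\le\sum_{j=1}^m\Delta(\{x_j\}|\psi)\le s\,\Delta(q|\psi).$$
The first inequality is adaptive submodularity. For the second, expand $\Delta(q|\psi)$ in the same way with $x_j$ placed first, and drop the other terms by adaptive monotonicity. ■

The factor $\rho$ cannot be omitted. Take eight columns of five items, with a uniformly random *good* column. The state of an item says whether its column is good. One further item, the key, names the good column. The queries are the columns and the key, and all are always available. Let $f$ be the number of selected items in the good column plus the number of other columns touched. Lemma 4 applies to this function.

A column has marginal benefit $3/2$ initially, and benefit $5$ once the key names it. In two steps the greedy policy takes two columns and earns $3$ in expectation. Taking the key and then the good column earns $5$. Since $3/5<1-1/e$, Lemma 15 and Theorem 18 of Fern et al. need an additional hypothesis such as $\rho=1$. By Section 3, their application satisfies it.
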